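# TOO MANY BAGS: A SHARP CEILING ON ENSEMBLE SIZE FOR THE CHEAP BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cheap bootstrap turns a bagged sample average approximation into a lower confidence bound on the optimal value of a stochastic program. Its existing guarantees require many bags. We ask whether there can be too many. Take $n$ observations and $D\ge m$ bags of size $n/m$, where $m$ is a large constant. We show that the bound is valid uniformly over all programs satisfying a moment condition when $D$ is below a ceiling of order $m^2/\log m$, and is invalid above that order. Thus a constant number of optimizations, each on a constant fraction of the data, gives valid coverage in finite samples, whereas complete bagging does not. The ceiling comes from repeated observations in the outer bootstrap. Using half-samples instead raises it to $e^{\Omega(m)}$ at no extra cost, and this is sharp at the 95% level with three or more resamples.

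## 1 INTRODUCTION

The optimal value of a sample average approximation (SAA) is biased downward. This makes it a natural starting point for lower confidence bounds on the optimal value of a stochastic program (Mak et al. 1999). Lam and Qian (2018) improve the use of data in such bounds by bagging: they average the SAA values of $D$ random bags of size $k$, drawn from $n$ observations. Roy Chowdhury and Lam (2025) attach a margin of error to this average by the *cheap bootstrap* (Lam 2022), which repeats the computation on a few resamples and uses a Student quantile.

In this literature, the Monte Carlo noise from finite $D$ is a nuisance, and guarantees are obtained by taking $D$ large enough to remove it. Our question is whether removing it is safe. *For a given bag size, can the bound be valid with few bags and invalid with many?*

The question is prompted by a detail in Roy Chowdhury and Lam (2025). Their outer resamples are drawn with replacement, and they observe that a resampled U-statistic is therefore centered at a V-statistic. The discrepancy is negligible for fixed $k$. When $k$ is proportional to $n$, however, a bag from a resample has noticeably fewer distinct observations than a bag from the data. An optimization problem can react to this difference.

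Our main contribution is an answer that is sharp up to constants. Let $m=n/k$, and let $\mathcal E$ be the worst-case probability that the bound exceeds the optimal value, minus its nominal level. For fixed large $m$ and $D\ge m$, we prove that as $n\to\infty$,

$$c\,\frac{\log m}{m}-C\,\frac mD-o(1)\ \le\ \mathcal E\ \le\ C\,\frac{\log m}{m}-c\,\frac mD+o(1).$$

So $\mathcal E$ changes sign when $D$ is of order $m^2/\log m$. The upper bound has an explicit remainder and needs no convexity, continuity, uniqueness of solutions or restriction on dimension. If the outer resamples are half-samples, the term $(\log m)/m$ in the upper bound becomes $e^{-cm}$. Two resampling schemes that agree to first order thus have exponentially different worst cases.

Informally, three effects compete. The SAA bias protects the bound. So does Monte Carlo noise, because it enters the margin of error through both the original and the resampled estimates. On the other hand, fluctuations of the SAA's optimism can shrink the margin. Our main tool is a normal approximation whose error is a small multiple of the two protective effects.

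## 2 STOCHASTIC OPTIMIZATION AND THE BAGGED BOUND

### 2.1 Problem Formulation

We observe i.i.d. data $\xi_1,\dots,\xi_n\sim F$. The optimal value and the SAA kernel are

$$Z^*=\min_{x\in\mathscr X}\mathbb E_F[h(x,\xi)],\qquad H_k(z_1,\dots,z_k)=\inf_{x\in\mathscr X}\frac1k\sum_{i=1}^kh(x,z_i).$$

Infima and suprema over $\mathscr X$ are assumed measurable. Fix $B\ge1$ and $\alpha\in(0,1)$. Let $t$ be the $1-\alpha/2$ quantile of the Student distribution with $B$ degrees of freedom.

**Algorithm 1: Cheap bootstrap lower bound for $Z^*$**

1. Let $Z_0$ be the average of $H_k$ over $D$ independent bags of size $k$ from the data.
2. For $b=1,\dots,B$, draw an outer resample of the data. Let $Z_b$ be the average of $H_k$ over $D$ independent bags from that resample.
3. Return $\underline Z=Z_0-t\,\{B^{-1}\sum_{b=1}^B(Z_b-Z_0)^2\}^{1/2}$.

We consider three versions. The first two give the lower endpoints of the intervals $I^U$ and $I^V$ of Roy Chowdhury and Lam (2025).

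| Version | Outer resample | Bags |
|---|---|---|
| U | $n$ draws with replacement | without replacement |
| V | $n$ draws with replacement | with replacement |
| half | $n/2$ draws without replacement ($n$ even) | without replacement |

Fix $\kappa\ge1$. Our only condition is a third-moment bound like theirs, measured against the variance at one optimal solution.

**Assumption 1** Some optimal solution $x^*$ has $\sigma^2:=\operatorname{Var}h(x^*,\xi)\in(0,\infty)$, and $\mathbb E\sup_x|h(x,\xi)|^3\le\kappa^3\sigma^3$.

The nominal error of the lower endpoint is $\alpha/2$. We therefore define the worst-case excess error

$$\mathcal E=\mathcal E(n,k,D):=\sup\ \mathbb P(\underline Z>Z^*)-\alpha/2,$$

where the supremum is over all $(\mathscr X,h,F)$ satisfying Assumption 1. A superscript indicates the version.

### 2.2 Related Existing Results

Roy Chowdhury and Lam (2025) prove asymptotically exact coverage of $W_k=\mathbb EH_k\le Z^*$ for fixed $k$ and $D/n\to\infty$. RoyChowdhury and Lam (2026) extend this to general kernels, with $k=o(n^{1/4})$ and $D$ growing faster than $n/k$. The infinitesimal jackknife bound of Lam and Qian (2018) uses $D/n\to\infty$. Their limit theory reaches $k=o(n)$, and reaches proportional bags for Lipschitz costs with a unique optimizer. All these guarantees are asymptotic and need $D\to\infty$. Ours concerns only the lower bound on $Z^*$, but it holds in finite samples, uniformly over programs, with both $D$ and $n/k$ constant. Other procedures can also work with a constant number of optimizations, for example the minimum over disjoint batches (Kuchibhotla et al. 2024).

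Several ingredients have precedents. The widening caused by inner Monte Carlo noise is visible in the nested-sampling limit of Lam (2022, Section 4). The half version is an instance of the cheap subsampling interval of Ohlendorff et al. (2025), and half-sampling is established for forests (Athey et al. 2019; Ritzwoller and Syrgkanis 2024). Lemma 2 adapts the standard proof of the level-one inequality (O'Donnell 2014, Chapter 5). Lemma 3 is in the spirit of hypercontractivity for global functions (Keevash et al. 2024). To our knowledge, the ceiling on $D$ and the separation between the outer schemes are new.

## 3 THEORETICAL GUARANTEES

Positive constants $c,C,m_0$ depend only on $B,\alpha,\kappa$, and $c,C$ may change from line to line. Throughout,

$$m=n/k\ge m_0,\qquad \omega:=m/D\le1,\qquad \bar t:=t/\sqrt B.$$

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. The distance $d_c$ between two laws is their largest discrepancy on a convex set.

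We use two facts about Gaussian vectors of dimension at most $B+1$ whose covariance eigenvalues are bounded below. First, the $u$-neighborhood of the boundary of a convex set has probability at most $Cu$ (Ball 1993). Second, the law is Lipschitz, in total variation, in its mean and covariance.

### 3.1 Fluctuations of the Bagged Optimism

Let $\ell(z)=(h(x^*,z)-Z^*)/\sigma$, and write

$$\frac{\sqrt k}{\sigma}(H_k-Z^*)=\lambda-r,\qquad \lambda(z_1,\dots,z_k)=\frac1{\sqrt k}\sum_i\ell(z_i).$$

The *optimism* $r$ is symmetric and nonnegative. Put $w(z)=\kappa+2\sup_x|h(x,z)|/\sigma$, so that $|\ell|\le w$ and $\|w\|_3\le3\kappa$. Changing one argument from $z$ to $z'$ changes either $\lambda$ or $r$ by at most $(w(z)+w(z'))/\sqrt k$.

We first truncate. Let $\tau=6\kappa n^{3/8}$ and $\delta=\tau/\sqrt k$. Replace $F$ by its conditional law given $w\le\tau$, keeping $Z^*$, $\sigma$ and the functions above unchanged. By Markov's inequality, this changes the law of the dataset by at most $n^{-1/8}$ in total variation. It changes $\mathbb E\ell$ by $O(\tau^{-2})$ and $\operatorname{Var}\ell$ by $O(\tau^{-1})$. Hence

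$$w\le\tau,\qquad \mathbb Ew^2\le9\kappa^2,\qquad \sqrt n\,|\mathbb E\ell|+|\operatorname{Var}\ell-1|\le C\delta. \tag{1}$$

If $|h|\le\kappa\sigma$, we instead take $\tau=3\kappa$, and (1) holds without truncation.

Our coverage bounds will have remainder $C\sqrt m\,\delta$ and are trivial when $\sqrt m\,\delta>1$. We therefore assume $\sqrt m\,\delta\le1$ in this section, which implies $m\le k$.

Call a law $Q$ *admissible* if $w\le\tau$ almost surely and $\mathbb E_Qw^2\le9\kappa^2+1$. The following routine bounds are proved in the Appendix.

**Lemma 1** Let the data be i.i.d. from an admissible law. Draw a bag from a list that is either a fixed subset containing at least half of the data, or a bootstrap resample. Let $\phi$ be $\lambda$ or $r$ evaluated on the bag. Then

$$\|\phi-\mathbb E\phi\|_q\le C\sqrt q\quad(2\le q\le4m),\qquad \operatorname{Var}(\mathbb E[\phi\mid\text{list}])\le C/m.$$

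Given the list, the centered $L^3$ norm of $\phi$ is at most $C(1+\hat w)$, where $\hat w^2$ is the average of $w^2$ over the list.

Since $r\ge0$, a small mean forces small fluctuations. To quantify this, fix $L\in[1,m]$ and define

$$\beta(\mu)=\sqrt L\,(\mu+e^{-L}+\delta).$$

Constants do not depend on $L$.

**Lemma 2** Let $\psi\ge0$ have mean $\mu$, with $\|\psi-\mu\|_4\le C$.

(a) If $\|Y\|_2\le C$ and $\|Y\|_{4L}\le C\sqrt L$, then $\mathbb E[\psi|Y|]\le C\beta(\mu)$.

(b) If $\|Y\|_2\le y$, $\|Y\|_{4L}\le C(y\sqrt L+\delta L)$ and $\mathbb E[\psi Y]=y^2$, then $y\le C\beta(\mu)$.

*Proof.* The event $|Y|>e\|Y\|_{4L}$ has probability at most $e^{-4L}$. Splitting on it and using Hölder's inequality gives

$$\mathbb E[\psi|Y|]\le e\mu\|Y\|_{4L}+(\mu+C)\|Y\|_2\,e^{-L}.$$

This proves (a). In case (b) it gives $y^2\le C\{y\beta(\mu)+\beta(\mu)^2\}$, which suffices. □

By Bernstein's inequality, the norm conditions in (b) hold for sums of independent centered variables bounded by $2\delta$ with total variance at most $y^2$. By (a), every bag in Lemma 1 satisfies

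$$\operatorname{Var}r=\mathbb E[r(r-\mathbb Er)]\le C\beta(\mathbb Er). \tag{2}$$

For a function $\psi$ of independent variables $\zeta_1,\dots,\zeta_n$, let $\psi=\sum_I\psi_I$ be its Hoeffding decomposition (Efron and Stein 1981). Let $\mathbb E_i$ integrate out $\zeta_i$, and set

$$\mathcal V(\psi)=\sum_i\|\psi-\mathbb E_i\psi\|_2^2=\sum_I|I|\,\|\psi_I\|_2^2\ \ge\operatorname{Var}\psi.$$

**Lemma 3** Let $\zeta_1,\dots,\zeta_n$ be i.i.d. from an admissible law. Let the indices $J$ of a bag be drawn either

(i) without replacement from a fixed set of at least $n/2$ indices, or

(ii) with replacement from all indices, in which case we require $L\le\log m$.

Write $r^J=r(\zeta_J)$, $\mu=\mathbb Er^J$ and $\bar R=\sqrt m\,\mathbb E[r^J\mid\zeta]$. Then $\mathcal V(\bar R)\le C\beta(\mu)^2$.

*Proof.* The component $r^J_I$ vanishes unless $I\subseteq J$. By Cauchy–Schwarz,

$$\|\bar R_I\|_2^2\le m\,\mathbb P(I\subseteq J)\,\mathbb E_J\|r^J_I\|_2^2. \tag{3}$$

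In both cases $\mathbb P(I\subseteq J)\le(2/m)^{|I|}$.

*Case (i).* Write $r=r(\zeta_1,\dots,\zeta_k)$, $\mu_j=\mathbb E[r\mid\zeta_1,\dots,\zeta_j]$ and $V_j=\operatorname{Var}\mu_j$. Let $\nu\sim\mathrm{Bin}(k,4/m)$. By (3), the inequality $|I|\le2^{|I|}$ and symmetry,

$$\mathcal V(\bar R)\le m\sum_{I\ne\emptyset}(4/m)^{|I|}\|r_I\|_2^2=m\,\mathbb EV_\nu. \tag{4}$$

Fix $j\le k/2$ and condition on $\zeta_1,\dots,\zeta_j$. Write $\mu_{j+1}-\mu_j=g(\zeta_{j+1})$, where $|g|\le2\delta$. By symmetry, $Y=\sum_{i=j+1}^kg(\zeta_i)$ satisfies

$$\mathbb E[rY]=\mathbb EY^2=(k-j)\mathbb Eg^2.$$

The conditional bound $\|r-\mu_j\|_4\le C$ also holds (see the Appendix). Lemma 2(b) gives $(k-j)\mathbb Eg^2\le CL(\mu_j^2+a)$, where $a=e^{-2L}+\delta^2$. Removing the conditioning,

$$\mathbb E\mu_{j+1}^2+a\le(1+CL/k)(\mathbb E\mu_j^2+a).$$

Iteration yields $V_j\le(\mu^2+a)(e^{CLj/k}-1)$. After enlarging $C$, this also holds for $j>k/2$, because $V_j\le\operatorname{Var}r$ is bounded and $a\ge e^{-2L}$. Since $L\le m\le k$,

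$$\mathbb Ee^{CL\nu/k}\le\exp\{(4k/m)(e^{CL/k}-1)\}\le1+C'L/m.$$

Substitution in (4) proves the claim.

*Case (ii).* By (2) and (3), the sets with $|I|\ge2$ contribute at most $C\beta(\mu)/m$. This is at most $C\beta(\mu)^2$, because $e^{-L}\ge1/m$.

By symmetry, $\bar R_{\{i\}}=g(\zeta_i)/\sqrt m$ for a single centered function $g$. Each index appears in $J$ on average $1/m$ times, so $|g|\le2\delta$. The singletons contribute $y^2:=k\,\mathbb Eg^2$. Let $Y$ be the sum of $g(\zeta_i)$ over the distinct indices in $J$. Then

$$\mathbb E[r^JY]=\sum_{i=1}^n\mathbb E[r^Jg(\zeta_i)]=y^2.$$

The norm conditions on $Y$ in Lemma 2(b) hold given $J$, and hence unconditionally. Thus $y\le C\beta(\mu)$. □

### 3.2 A Normal Approximation Controlled by the Bias

Let $G_0,\dots,G_B$ be independent standard normals. Put $Y_0=G_0$ and $Y_b=G_0+G_b$, and let $\Gamma^\circ$ be the covariance matrix of $(Y_0,\dots,Y_B)$.

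**Theorem 1** (Normal Approximation for Finite Bagging) Let $\zeta_1,\dots,\zeta_n$ be i.i.d. from an admissible $Q$. Take $p\le B+1$ fixed index sets $A_b$, each of size at least $n/2$. Suppose that the matrix

$$\Gamma_{bb'}=\frac{n|A_b\cap A_{b'}|}{|A_b||A_{b'}|}$$

has smallest eigenvalue at least half that of $\Gamma^\circ$. Let $T_b$ be $\sqrt m$ times the average of $\lambda-r$ over $D$ bags from $A_b$. All bags are drawn independently, either all as in Lemma 3(i) or, with $p=1$, as in Lemma 3(ii). Then, with $\mu$ as in that lemma,

$$d_c\big(T,\mathcal N(\mathbb ET,\Gamma+\omega I)\big)\le C\Big\{\beta(\mu)+|\operatorname{Var}_Q\ell-1|+\frac{\omega}{\sqrt m}\Big\}.$$

The same holds with $r$ and $\mu$ replaced by zero.

*Proof.* Let $\gamma=\beta(\mu)+|\operatorname{Var}_Q\ell-1|$. We may assume $\gamma\le1/2$.

*Step 1: complete bagging.* We use the following case of Theorem 2.1 of Shao and Zhang (2022). Suppose that $W=\sum_iW_i$ has identity covariance, that $W_i$ is a centered function of $\zeta_i$, and that $V$ is an integrable function of $\zeta$. Then

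$$d_c(W+V,\mathcal N(0,I))\le259\sqrt p\sum_i\mathbb E\|W_i\|^3+2\mathbb E[\|W\|\|V\|]+2\sum_i\mathbb E[\|W_i\|\|V-\mathbb E_iV\|].$$

The vector $\bar T=\mathbb E[T\mid\zeta]$ has coordinates $\sqrt n\,|A_b|^{-1}\sum_{i\in A_b}\ell(\zeta_i)-\bar R_b$. Its linear part has covariance $(\operatorname{Var}_Q\ell)\Gamma$. After centering and standardizing, the first term above is at most $C\tau/\sqrt n\le C\delta$. By Cauchy–Schwarz, the other two are at most $C\{\sum_b\mathcal V(\bar R_b)\}^{1/2}$. Lemma 3 gives

$$d_c(\bar T,\mathcal N(\mathbb ET,\Gamma))\le C\gamma. \tag{5}$$

*Step 2: the Monte Carlo variance.* Given $\zeta$, the variables $M_b=T_b-\bar T_b$ are independent. Their variances are $\omega v_b$, where $v_b=\operatorname{Var}(\lambda-r\mid\zeta)$ for a bag from $A_b$.

The conditional variance of $\lambda$ is the empirical variance of $\ell$ on $A_b$ times a deterministic finite-population factor $f_b\in[1-2/m,1]$. That empirical variance is within $C\delta$ of $\operatorname{Var}_Q\ell$ in $L^1$. By Lemma 2(a) and (2),

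$$\mathbb E|v_b-f_b|\le C\gamma+2\mathbb E\big[r\,|\lambda-\mathbb E[\lambda\mid\zeta]|\big]+\operatorname{Var}r\le C\gamma. \tag{6}$$

So outside an event of probability $C\gamma$, every $v_b$ lies in $[1/2,2]$ and every $A_b$ has $\hat w\le C$. For such $\zeta$, Lemma 1 and the nonuniform Berry–Esseen inequality (Nagaev 1965) give

$$\big|\mathbb P(M_b\le y\mid\zeta)-\Phi(y/\sqrt{\omega v_b})\big|\le CD^{-1/2}(1+|y|/\sqrt\omega)^{-2}. \tag{7}$$

*Step 3: replacing the noise.* Fix a convex set $\mathcal C$, and let $\Delta$ be the distance from $\bar T$ to its boundary. Given $\zeta$, replace the $M_b$ one at a time by independent normals with the same variances.

When the other noise coordinates $M'$ are fixed, the values of $M_b$ that place the vector in $\mathcal C$ form an interval. Each finite endpoint $y$ satisfies $\Delta\le|y|+\|M'\|$. Therefore

$$(1+|y|/\sqrt\omega)^{-2}\le(1+\|M'\|/\sqrt\omega)^2(1+\Delta/\sqrt\omega)^{-2}.$$

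By (7), the replacements cost at most $CD^{-1/2}(1+\Delta/\sqrt\omega)^{-2}$ given $\zeta$.

A neighborhood of the boundary of $\mathcal C$ is a difference of two convex sets. So (5) gives $\mathbb P(\Delta\le u)\le C(u+\gamma)$. Integrating, the expected cost is at most

$$CD^{-1/2}(\sqrt\omega+\gamma)\le C(\omega/\sqrt m+\gamma).$$

By (6), changing the normal variances to $\omega f_b$ costs $C\gamma$. The noise is now independent of $\zeta$, so (5) lets us replace $\bar T$ by a Gaussian vector. Finally, changing the covariance from $\Gamma+\omega\operatorname{diag}(f_b)$ to $\Gamma+\omega I$ costs $C\omega/m$. □

### 3.3 Coverage of the Lower Bound

For $N\sim\mathcal N(0,I_B)$, define

$$\Pi(y,u)=\mathbb P(\bar t\,\|N+u\mathbf 1\|<y).$$

This function is even in $u$, and $\mathbb E\Pi(G_0,0)=\alpha/2$.

**Lemma 4** For all $y,u\in\mathbb R$ and $a\ge0$,

$$\Pi(y-a,u)\le\Pi(y,0)-c\,\mathbf 1\{1\le y\le2\}\min(1,a+u^2),\qquad \Pi(y,u)\ge\Pi(y,0)-Bu^2/2.$$

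*Proof.* The variable $\|N+u\mathbf 1\|^2$ is $\chi^2_{B+2K}$, with $K$ Poisson of mean $Bu^2/2$. This gives the second inequality and $\Pi(y,u)\le\Pi(y,0)$. For $y\in[1,2]$, it also gives $\Pi(y,0)-\Pi(y,u)\ge c\,\mathbb P(K\ge1)\ge c\min(1,u^2)$.

For the same $y$, positivity of the chi density gives $\Pi(y,0)-\Pi(y-a,0)\ge c\min(1,a)$. Now use $\Pi(y-a,u)\le\min\{\Pi(y,u),\Pi(y-a,0)\}$. □

**Theorem 2** (Finite-Sample Coverage) For all $n,k,D$ with $D\ge m\ge m_0$,

$$\max(\mathcal E^U,\mathcal E^V)\le C\frac{\log m}{m}-c\frac mD+\frac{Cm}{n^{1/8}},\qquad \mathcal E^{\rm half}\le e^{-cm}-c\frac mD+\frac{Cm}{n^{1/8}}.$$

Over programs with $|h|\le\kappa\sigma$, the factor $n^{1/8}$ can be replaced by $n^{1/2}$.

*Proof.* It suffices to work under (1) and obtain the remainder $C\sqrt m\,\delta$. Write

$$T_b=\sqrt n(Z_b-Z^*)/\sigma=X_b-R_b,$$

where $X_b$ and $R_b\ge0$ are $\sqrt m$ times the bag averages of $\lambda$ and $r$. The bound fails exactly when $T$ lies in the open convex cone

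$$\mathcal F=\{y:\ y_0>\bar t\,\|(y_b-y_0)_{b=1}^B\|\}.$$

Let $\rho=\mathbb ER_1$ and $s=\sqrt{1+\omega}$.

*Step 1: large bias.* Lemma 1 and $\omega\le1$ give $\operatorname{Var}T_1+\mathbb EX_0^2\le C$. On the failure event, $0<T_0\le X_0$, and hence $|T_1|\le C|X_0|$. Since $\mathbb ET_1=-\rho+O(1)$, failure implies

$$\rho\le|T_1-\mathbb ET_1|+C|X_0|+C.$$

This has probability at most $C/\rho$. If $\rho$ exceeds a suitable constant, the failure probability is at most $\alpha/4$ and both claims follow. From now on, $\rho\le C$.

*Step 2: half-sampling.* Every bag is an i.i.d. sample of size $k$, so $\mathbb ER_b=\rho$ for all $b$, including $b=0$. The matrix $\Gamma$ formed from the full index set and the $B$ random halves satisfies $\mathbb E\|\Gamma-\Gamma^\circ\|\le Cn^{-1/2}$.

Condition on the halves and apply Theorem 1 with $L=\eta m$, for a small constant $\eta$. With $N_0$ an independent standard normal, we obtain

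$$\mathbb P(T\in\mathcal F)\le\mathbb E\Pi\Big(\frac{G_0+\sqrt\omega N_0-\rho}{s},\frac{\sqrt\omega N_0}{s}\Big)+C\Big(\sqrt\eta\,\rho+\sqrt m\,e^{-\eta m}+\sqrt m\,\delta+\frac\omega{\sqrt m}\Big).$$

The event $\{1\le(G_0+\sqrt\omega N_0)/s\le2,\ N_0\ge1\}$ has probability at least $c$. By Lemma 4, the first term is at most $\alpha/2-c(\rho+\omega)$. Choosing $\eta$ small and then $m_0$ large proves the second claim.

*Step 3: the bootstrap.* Take $L=\log m$. Let

$$\bar X=n^{-1/2}\sum_i\ell(\xi_i),\qquad M=X_0-\bar X,\qquad \hat\rho=\mathbb E[R_1\mid\xi_{1:n}],\qquad \beta_*=\beta(\rho/\sqrt m).$$

By Chebyshev's inequality, the empirical law $P_n$ is admissible except with probability $C\delta^2$. Also $\mathbb E|\operatorname{Var}_{P_n}\ell-1|\le C\delta$.

Given the data and the original bags, $T_1,\dots,T_B$ are i.i.d. with mean $\bar X-\hat\rho$. Replace them one at a time by normals, using Theorem 1 with $Q=P_n$ and $p=1$. Since $\beta$ is affine, averaging over the data gives

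$$\mathbb P(T\in\mathcal F)\le\mathbb E\Pi\Big(\frac{X_0-R_0}{s},\frac{M+\hat\rho-R_0}{s}\Big)+C\Big(\beta_*+\frac\omega{\sqrt m}\Big).$$

Because $R_0\ge0$,

$$\min\{1,(M+\rho)^2\}\le C\min\{1,R_0+(M+\hat\rho-R_0)^2\}+3(\hat\rho-\rho)^2.$$

Let $A=\{1\le X_0/s\le2,\ M\ge\sqrt\omega\}$. Lemma 4 now yields

$$\mathbb P(T\in\mathcal F)\le\mathbb E\Pi(X_0/s,0)-c(\omega+\rho^2)\mathbb P(A)+C\operatorname{Var}\hat\rho+C\Big(\beta_*+\frac\omega{\sqrt m}\Big). \tag{8}$$

We bound the first three terms in turn.

- The function $\Pi(\cdot,0)$ is monotone. Theorem 1 with $r=0$ therefore bounds the first term by $\alpha/2+C(\beta_*+\omega/\sqrt m)$.
- The event $A$ contains $\{0\le\bar X-s+\sqrt\omega\le\frac12,\ 1\le M/\sqrt\omega\le\frac32\}$. By the Berry–Esseen theorem, $\bar X$ is within $C\delta$ of a standard normal in $d_c$. Given the data, outside an event of probability $C\delta$, $M/\sqrt\omega$ is within $CD^{-1/2}$ of a centered normal with variance in $[1/2,2]$. Both errors are $O(m^{-1/2})$, so $\mathbb P(A)\ge c$.
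- A bag from a bootstrap resample contains any given original index with probability at most $1/m$. The Cauchy–Schwarz bound (3), followed by (2), gives $\operatorname{Var}\hat\rho\le\operatorname{Var}r\le C\beta_*$.

For large $m_0$, inequality (8) becomes

$$\mathbb P(T\in\mathcal F)-\frac\alpha2\le-c\omega-c\rho^2+C\rho\sqrt{\frac{\log m}{m}}+C\frac{\sqrt{\log m}}{m}+C\sqrt m\,\delta.$$

Maximizing over $\rho$ proves the first claim. □

The proof shows where the schemes differ. Under half-sampling, the original estimate shares the bias of the resamples, and the protection is linear in $\rho$. Under the bootstrap, the bias may occur only in the resamples, and the protection is then quadratic.

## 4 WORST-CASE EXAMPLES

We now show that Theorem 2 is sharp, using stochastic linear programs. Fix an integer $m\ge m_0$ and let $n=mk\to\infty$. The number $D\ge m$ is either fixed or tends to infinity. In the latter case we set $\omega=0$.

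Each observation will include a uniform sign $\varepsilon\in\{-1,1\}$. For fixed $D$, apply the binomial or hypergeometric central limit theorem to each round of sampling. It shows that $\sqrt n$ times the mean signs of the bags converge jointly to

$$Y_b+s_bN_{bd},\qquad 0\le b\le B,\quad1\le d\le D. \tag{9}$$

Here the $N_{bd}$ are further independent standard normals. We have $s_b^2=m-1$ in version U and $s_b^2=m$ in version V. In the half version, $s_0^2=m-1$ and $s_b^2=m-2$ for $b\ge1$.

When $D\to\infty$, averages over $d$ in the limits below become expectations over $N_{bd}$. Indeed, by Lemma 1, keeping only the first $D'$ bags changes $T$ by at most $C\sqrt{m/D'}$ in $L^2$, and we can let $D'\to\infty$ after $n\to\infty$.

Since $\mathcal F$ is open, it suffices to bound its probability from below under the limit law. We again denote the limit vector by $T$.

### 4.1 A Program That Detects Repeated Observations

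**Theorem 3** (Sharpness for the Bootstrap) In versions U and V,

$$\liminf_{n\to\infty}\mathcal E\ge c\frac{\log m}{m}-C\omega.$$

*Proof.* *Step 1: the program.* Let $\xi=(\varepsilon,u)$, where the label $u$ is independent of $\varepsilon$ and uniform on $\{1,\dots,n^3\}$. The observed labels are distinct with probability tending to one.

Put $f(y)=1-e^{-y}$. In version U, the number of distinct labels in a bag, divided by $n$, converges in probability to $1/m$ for an original bag and to $f(1/m)$ for a resample bag. In version V the limits are $f(1/m)$ and $f(f(1/m))$. Choose integers $K_n$ such that $K_n/n$ converges to a number strictly between the two relevant limits.

For a constant $a>0$, consider

$$h(x,\xi)=x_0\varepsilon+(1-x_0)-(1-a/\sqrt n)\,x_u,$$

subject to

$$0\le x_0\le1,\qquad 0\le x_j\le1-x_0\quad(1\le j\le n^3),\qquad \sum_{j\ge1}x_j\le K_n(1-x_0).$$

One vertex has cost $\varepsilon$. Every other vertex has cost $a/\sqrt n$ on a chosen set of at most $K_n$ labels, and cost one elsewhere. Thus $Z^*=0$, $\sigma=1$ and $|h|\le1$ for large $n$, so Assumption 1 holds.

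With probability tending to one, every chosen set misses a fixed positive fraction of an original bag, while some chosen set covers a resample bag entirely. Hence $H_k$ is the mean sign $\bar\varepsilon$ on the former and $\min(\bar\varepsilon,a/\sqrt n)$ on the latter. By (9), with $\bar N_b=D^{-1}\sum_dN_{bd}$, the limit is

$$T_0=G_0+s_0\bar N_0,\qquad T_b=Y_b+s_0\bar N_b-U_b(Y_b),\qquad U_b(y)=\frac1D\sum_d(y+s_0N_{bd}-a)_+.$$

*Step 2: linearization.* For a small constant $\eta$, set

$$p=\eta\frac{\log m}{m},\qquad z=\Phi^{-1}(1-p),\qquad a=s_0z.$$

For large $m$ we have $\log m\le z^2\le2\log m$. The Gaussian tail bounds $\mathbb E(G_0-z)_+\le p/z$ and $\mathbb E(G_0-z)_+^2\le2p/z^2$ show that $\rho:=\mathbb EU_b(0)$ satisfies

$$\rho^2\le\eta p,\qquad \operatorname{Var}U_b(0)\le2p\omega.$$

The right derivative $U_b'$ is nondecreasing. At $y=\pm\log m$, it has variance at most $2p\omega/m$ and mean

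$$1-\Phi(z-y/s_0)=p\{1+O(m^{-1/2}\log^{3/2}m)\}.$$

Define $\Delta=\sum_{b\ge1}\sup_{|y|\le\log m}|U_b(y)-\rho-py|$. Bounding $U_b'$ by its endpoint values and integrating from zero gives

$$\mathbb E\Delta\le C\sqrt{p\omega}+o(p).$$

Here $o(p)$ refers to $m\to\infty$ and is uniform in $D$.

*Step 3: the failure probability.* Let $T'$ be obtained from $T$ by replacing $U_b(y)$ with $\rho+py$. Then $\|T-T'\|\le\Delta$ unless some $|Y_b|$ exceeds $\log m$, which has probability $o(p)$.

Given the $N_{bd}$, the quantity $\Delta$ is fixed and $T'$ is a nondegenerate Gaussian vector. So passing to $T'$ changes the probability of $\mathcal F$ by at most $C\mathbb E\Delta+o(p)$. Dropping the terms $s_0\bar N_b$ from the Gaussian vector $T'$ costs a further $C\omega$.

The remaining vector is $(G_0,((1-p)Y_b-\rho)_{b\ge1})$. By Lemma 4, it lies in $\mathcal F$ with probability

$$\mathbb E\Pi\Big(\frac{G_0}{1-p},\frac{pG_0+\rho}{1-p}\Big)\ge\mathbb P\big(t_B>(1-p)t\big)-C(p^2+\rho^2),$$

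where $t_B$ is a Student variable. Altogether,

$$\mathbb P(T\in\mathcal F)\ge\alpha/2+cp-C\eta p-C\sqrt{p\omega}-C\omega-o(p).$$

Choose $\eta$ small, then $m_0$ large, and use $C\sqrt{p\omega}\le cp/4+C'\omega$. □

### 4.2 A One-Variable Program for Half-Sampling

**Theorem 4** (Sharpness for Half-Sampling) Suppose that $B\ge2$ and $t^2<4B$. If $D\ge e^{Cm}$ or $D\to\infty$, then $\liminf_n\mathcal E^{\rm half}\ge e^{-Cm}$.

For $\alpha=0.05$, the condition holds for every $B\ge3$.

*Proof.* Take $\theta\ge1$, a small $\eta>0$, and

$$h(x,\varepsilon)=\varepsilon+\eta x(\theta m/\sqrt n-\varepsilon),\qquad 0\le x\le1.$$

Again $Z^*=0$, $\sigma=1$ and $|h|\le1$ for large $n$. First let $D\to\infty$. By (9),

$$T_0=G_0-\eta u_0(G_0),\qquad T_b=Y_b-\eta u_1(Y_b),\qquad u_j(y)=\mathbb E(y+s_jN_{j1}-\theta m)_+.$$

Each $u_j$ is 1-Lipschitz and satisfies $u_j(0)\le1$.

*Step 1: expansion in $\eta$.* Condition on $G=(G_1,\dots,G_B)$ and let $g=\bar t\|G\|$. As a function of $G_0$, the margin $T_0-\bar t\|(T_b-T_0)_b\|$ has slope $1+O(\eta)$. We use

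$$0\le\|G-v\|-\|G\|+\frac{\langle G,v\rangle}{\|G\|}\le\frac{\|v\|^2}{2\|G\|}.$$

It shows that the margin at $G_0=g$ is $\eta\psi(G)+O(\eta^2(1+\|G\|)^2/\|G\|)$, where

$$\psi(G)=-u_0(g)+\frac{\bar t}{\|G\|}\sum_{b=1}^BG_b\{u_1(g+G_b)-u_0(g)\}.$$

By the triangle inequality, that margin is also $O(\eta(1+\|G\|))$.

Failure occurs when $G_0$ exceeds the unique zero of the margin. Expand the normal tail about $g$ and integrate over $G$, noting that $\mathbb E\|G\|^{-1}<\infty$ for $B\ge2$. With $\varphi$ the standard normal density, this gives

$$\mathbb P(T\in\mathcal F)=\alpha/2+\eta\Lambda_m+O(\eta^2),\qquad \Lambda_m=\mathbb E[\varphi(g)\psi(G)], \tag{10}$$

uniformly in $m$.

*Step 2: the sign of $\Lambda_m$.* Let $\nu_m=\theta^{-2}(2\pi m)^{-1/2}e^{-\theta^2(m+1)/2}$. Expand the square in

$$u_j(y)=\int_0^\infty\frac{v}{s_j}\,\varphi\Big(\frac{v+\theta m-y}{s_j}\Big)dv,\qquad s_j^2=m-1-j,\quad j=0,1.$$

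This shows that $u_j(y)/\nu_m\to e^{\theta y-j\theta^2/2}$ as $m\to\infty$, with a multiple of $e^{2\theta|y|}$ as a dominating function. By dominated convergence and the symmetry of $G$,

$$\frac{\Lambda_m}{\nu_m}\to B\bar t\,e^{-\theta^2/2}\,\mathbb E\Big[\varphi(g)e^{\theta g}\frac{G_1\sinh(\theta G_1)}{\|G\|}\Big]-\mathbb E[\varphi(g)e^{\theta g}].$$

By Laplace's method, as $\theta\to\infty$ the logarithms of these two terms, divided by $\theta^2$, tend to

$$\frac{(1+\bar t)^2}{2(1+\bar t^2)}-\frac12=\frac{2\bar t}{2(1+\bar t^2)}\qquad\text{and}\qquad\frac{\bar t^2}{2(1+\bar t^2)}.$$

Since $\bar t<2$, we can fix $\theta$ so that the limit of $\Lambda_m/\nu_m$ is positive. Then $\Lambda_m\to0$, and $\Lambda_m\ge e^{-Cm}$ for large $m$. Taking $\eta=c\Lambda_m$ in (10) gives an excess of at least $c\Lambda_m^2$.

*Step 3: finite $D$.* Using $D$ bags changes the limiting margin by at most $C\sqrt\omega$ in $L^2$. Under complete bagging the margin has a bounded density, by the slope bound above. So the failure probability changes by at most $C\inf_{u>0}(u+\omega/u^2)\le C\omega^{1/3}$. This is less than half the excess when $D\ge e^{Cm}$ with $C$ large. □

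Theorems 2–4 together answer our question.

**Corollary 5** (The Ceiling) Fix integers $D\ge m\ge m_0$. In versions U and V:

- If $D\le cm^2/\log m$, then $\mathcal E<0$ whenever $n\ge CD^8$.
- If $D\ge Cm^2/\log m$, then $\liminf_n\mathcal E>0$.

In the half version, the first conclusion holds for $D\le e^{cm}$. Under the conditions of Theorem 4, the second holds for $D\ge e^{Cm}$.

We have not optimized the constants. Outside the conditions of Theorem 4, we do not know whether half-sampling has a ceiling at all.

### 4.3 Why a Fixed Test Problem Hides the Ceiling

Our examples vary with $n$. For the bootstrap versions on finite decision spaces, this is unavoidable. That remains so under exact ties, where the bootstrap is generally inconsistent (Fang and Santos 2019). The proof adapts the comparison with a least variable optimizer used by Bayraksan and Morton (2006).

**Theorem 6** (Fixed Programs) Fix $m$, $D$ and a program satisfying Assumption 1 with finite $\mathscr X$. In versions U and V, $\limsup_n\mathbb P(\underline Z>Z^*)\le\alpha/2$.

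*Proof.* Represent the centered costs of the optimal decisions by Euclidean vectors $v_x$ whose inner products are their covariances. Let $v$ be the point of least norm in their convex hull. If $v=0$, a mixture of optimal costs equals $Z^*$ almost surely, so $Z_0\le Z^*$.

Otherwise, rescale so that $\|v\|=1$. Then $\langle v_x,v\rangle\ge1$ for every optimal $x$. The function $\phi(y)=\min_x\langle v_x,y\rangle$ therefore satisfies

$$\phi(y)\le\langle v,y\rangle,\qquad \phi(y+uv)\ge\phi(y)+u\quad(u\ge0).$$

Suboptimal decisions are asymptotically irrelevant. Up to a common scale, the limit is $T_b=D^{-1}\sum_d\phi(Y_b+s_0N_{bd})$, where the Gaussian variables in (9) are now vectors.

The variables $\eta_b=\langle v,G_b+s_0\bar N_b\rangle$, $0\le b\le B$, are i.i.d. centered normals, and $T_0\le\eta_0$. Condition on $G_0$, the $N_{0d}$, and the residuals $G_b+s_0N_{bd}-\eta_bv$ for $b\ge1$. These are independent of $\eta_1,\dots,\eta_B$.

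Each $T_b-T_0$ is then a continuous function of $\eta_b$ with slope at least one. Hence $|T_b-T_0|\ge|\eta_b-c_b|$ for some constants $c_b$. A noncentral chi-square variable stochastically dominates a central one, so the closure of $\mathcal F$ has probability at most $\alpha/2$. The portmanteau theorem completes the proof. □

By passing to vertices, Theorem 6 also covers linear costs over a fixed polytope, including the test problem of Roy Chowdhury and Lam (2025).

## A APPENDIX

*Proof of Lemma 1.* Let $\psi$ be a symmetric function of $j\ge k$ draws. Suppose that changing one draw from $z$ to $z'$ changes $\psi$ by at most $a(w(z)+w(z'))/\sqrt j$. The draws are either i.i.d. or made without replacement from a list of at least $2j$ points. Let $\hat w^2$ be the mean of $w^2$ in the population sampled.

The Doob martingale of $\psi$ has increments bounded by $2a\tau/\sqrt j\le2a\delta$, with conditional variances at most $4a^2\hat w^2/j$. To see this without replacement, couple the continuations after two possible next draws by exchanging those two points. The resulting samples differ in at most one point, and the mean of $w^2$ over the undrawn points is at most $2\hat w^2$.

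The martingale Bernstein inequality (Freedman 1975) and $\sqrt m\,\delta\le1$ now give

$$\|\psi-\mathbb E\psi\|_q\le Ca(\hat w\sqrt q+q\delta)\le Ca(1+\hat w)\sqrt q,\qquad 2\le q\le4m. \tag{11}$$

For i.i.d. draws, the same bound holds with any initial draws held fixed, as used in Lemma 3.

Decompose $\phi-\mathbb E\phi$ according to the rounds of sampling: the data, the bootstrap resample if there is one, and the bag. For the bag, (11) applies conditionally with $j=k$ and $a=1$. An earlier round has $j\ge n/2$ relevant draws, each appearing in the bag $k/j$ times on average. So (11) applies to the conditional mean of $\phi$ with $a=\sqrt{k/j}\le\sqrt{2/m}$.

It remains to bound the random factors $\hat w$. By Bernstein's inequality, an average of $j$ i.i.d. variables in $[0,\tau^2]$ has $L^q$ norm at most $C(\text{mean}+q\tau^2/j)$. Here $q\tau^2/j\le4$. Applying this at most twice gives $\|\hat w\|_q\le C$, and all three claims follow. □

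## REFERENCES

Athey, S., J. Tibshirani, and S. Wager. 2019. "Generalized Random Forests". *The Annals of Statistics* 47(2):1148–1178.

Ball, K. 1993. "The Reverse Isoperimetric Problem for Gaussian Measure". *Discrete & Computational Geometry* 10:411–420.

Bayraksan, G., and D. P. Morton. 2006. "Assessing Solution Quality in Stochastic Programs". *Mathematical Programming* 108:495–514.

Efron, B., and C. Stein. 1981. "The Jackknife Estimate of Variance". *The Annals of Statistics* 9(3):586–596.

Fang, Z., and A. Santos. 2019. "Inference on Directionally Differentiable Functions". *The Review of Economic Studies* 86(1):377–412.

Freedman, D. A. 1975. "On Tail Probabilities for Martingales". *The Annals of Probability* 3(1):100–118.

Keevash, P., N. Lifshitz, E. Long, and D. Minzer. 2024. "Hypercontractivity for Global Functions and Sharp Thresholds". *Journal of the American Mathematical Society* 37(1):245–279.

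Kuchibhotla, A. K., S. Balakrishnan, and L. Wasserman. 2024. "The HulC: Confidence Regions from Convex Hulls". *Journal of the Royal Statistical Society Series B* 86(3):586–622.

Lam, H. 2022. "A Cheap Bootstrap Method for Fast Inference". *arXiv preprint arXiv:2202.00090*.

Lam, H., and H. Qian. 2018. "Bounding Optimality Gap in Stochastic Optimization via Bagging: Statistical Efficiency and Stability". *arXiv preprint arXiv:1810.02905*.

Mak, W.-K., D. P. Morton, and R. K. Wood. 1999. "Monte Carlo Bounding Techniques for Determining Solution Quality in Stochastic Programs". *Operations Research Letters* 24(1–2):47–56.

Nagaev, S. V. 1965. "Some Limit Theorems for Large Deviations". *Theory of Probability and Its Applications* 10(2):214–235.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Ohlendorff, J. S., A. Munch, K. K. Sørensen, and T. A. Gerds. 2025. "Cheap Subsampling Bootstrap Confidence Intervals for Fast and Robust Inference in Biostatistics". *arXiv preprint arXiv:2501.10289*.

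Ritzwoller, D. M., and V. Syrgkanis. 2024. "Order-Explicit Linearization of High-Dimensional U-Statistics". *arXiv preprint arXiv:2405.07860*.

Roy Chowdhury, A., and H. Lam. 2025. "Efficient Uncertainty Quantification of Bagging via the Cheap Bootstrap". In *Proceedings of the 2025 Winter Simulation Conference*. IEEE.

RoyChowdhury, A., and H. Lam. 2026. "Enhancing Statistical-Computational Balance in Uncertainty Quantification of Bagging: A Cheap Bootstrap Approach". *arXiv preprint arXiv:2610.16243*.

Shao, Q.-M., and Z.-S. Zhang. 2022. "Berry–Esseen Bounds for Multivariate Nonlinear Statistics with Applications to M-estimators and Stochastic Gradient Descent Algorithms". *Bernoulli* 28(3):1548–1576.
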